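# Universal Online-to-Batch Acceleration for Stochastic Strongly Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a $\lambda$-strongly convex function from stochastic gradients when neither the smoothness nor the noise is known. Yan, Zhao and Zhou derived the accelerated linear rate from an optimistic online-to-batch conversion, using exact gradients and the smoothness constant, and left a universal method as an open problem. The universal methods found since then need an exact oracle. We solve the problem with stochastic gradients alone. *(i)* Given only $\lambda$, our method attains the optimal rate $\exp(-\Omega(T/\sqrt\kappa))+\sigma^2/(\lambda T)$ for smooth objectives, and the optimal rates for Hölder smooth and non-smooth objectives, with no logarithmic loss. It needs no function values, time horizon, target accuracy or bounded domain. *(ii)* The same method adapts to heavy-tailed noise of unknown tail index, and has a high-probability guarantee under bounded noise. *(iii)* If $\lambda$ is only known to lie in $[\lambda_{\min},\lambda_{\max}]$, these rates hold up to powers of $\log\log(\lambda_{\max}/\lambda_{\min})$ in the query complexity. The main tool is a restart rule that infers a safe number of restarts from the distances the iterates have travelled.

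## 1 Introduction

Consider the convex problem
$$\min_{x\in\mathcal X} f(x),\tag{1}$$
where $\mathcal X\subseteq\mathbb R^d$ is closed and convex, and $f$ is $\lambda$-strongly convex with minimizer $x^\star$. An algorithm makes $T$ queries to a stochastic gradient oracle and returns a point $X_T$. We measure it by the gap $f(X_T)-f(x^\star)$.

### 1.1 Accelerated Convergence under Strong Convexity

Suppose that $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|+H\|x-y\|^\nu$ with $\nu\in[0,1)$, and that the oracle has variance at most $\sigma^2$. With condition number $\kappa$ and initial gap $\Delta_0$, the benchmark rate is
$$\Delta_0\exp\Big(-\Omega\Big(\frac{T}{\sqrt\kappa}\Big)\Big)+\Big(\frac{H^2}{\lambda^{1+\nu}\,T^{1+3\nu}}\Big)^{\frac1{1-\nu}}+\frac{\sigma^2}{\lambda T}.\tag{2}$$
Its terms are the optimal rates for smooth, Hölder smooth and noisy problems. Restarted accelerated methods attain them when the problem parameters are known [Nemirovskii and Nesterov, 1985; Ghadimi and Lan, 2013].

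### 1.2 Universality

A method is *universal* if it attains the optimal rate without being told the smoothness [Nesterov, 2015]. For convex objectives on a bounded domain, AdaGrad-type step sizes adapt to smoothness and noise together [Kavis et al., 2019; Rodomanov et al., 2024]. Kreisler et al. [2024], Ji and Lan [2026] and Zhao et al. [2026] treat unbounded domains.

Yan et al. [2025] approached universality through an *optimistic online-to-batch (O2B) conversion*. For convex objectives they obtained a universal method with one gradient query per iteration. For strongly convex objectives, their Theorem 3 gives the accelerated linear rate, but it uses exact gradients and weights that depend on $L$. They posed the universal strongly convex case as an open problem. Existing results cover parts of it.

**Exact oracles.** Zhao et al. [2025] obtain the accelerated rate for smooth objectives and a near-optimal rate for Lipschitz ones. Restart schemes based on function values adapt to unknown growth with a logarithmic overhead [Roulet and d'Aspremont, 2020; Renegar and Grimmer, 2022], which Wu and Grimmer [2026] reduced. Jiang et al. [2026] give an anytime bundle-level method that is optimal for every Hölder exponent and does not need $\lambda$. Its certificates are built from exact function values and gradients.

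**Stochastic oracles.** Aybat et al. [2019] and Vaswani et al. [2022] accelerate without knowing $\sigma$, but they use $L$ and $\lambda$. Juditsky and Nesterov [2014] and Carmon and Hinder [2022] adapt to $\lambda$ for Lipschitz objectives, with logarithmic and double-logarithmic overhead respectively. These methods are not accelerated.

To our knowledge, no earlier method attains (2) with both smoothness and noise unknown, even when $H=0$ and $\lambda$ is given. One difficulty is that a large difference between two stochastic gradients may come from curvature or from noise, and these call for different weights.

### 1.3 Our Contributions

Our method estimates neither $L$ nor $\sigma$. It rests on two observations. First, a run of the optimistic conversion, with a step size that depends only on $\lambda$ and the length of the run, contracts the distance to $x^\star$ once its length exceeds a multiple of $\sqrt\kappa$. The displacement of such a run therefore estimates the distance to $x^\star$. Second, if this estimate shows that the distance has been halved $K$ times, then either the optimal accuracy has already been reached, or the budget can safely be split into $K$ runs. In the latter case those runs square the relative error.

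The results are as follows.

- **Optimal universal rate.** Given only $\lambda$, an anytime method attains (2) in expectation on any closed convex domain (Theorem 3). This answers the question of Yan et al. [2025], and does so in the stochastic setting.
- **Unknown tails.** The same method has the optimal noise dependence when the noise has only a $p$-th moment, for an unknown $p\in(1,2]$. It uses no clipping.
- **Unknown strong convexity.** The optimistic term of the conversion gives a test for the step size that needs no noise bound. Bisection on this test adapts to $\lambda$ at a double-logarithmic price (Theorem 5).

**Table 1.** Methods for strongly convex objectives.

| Method | Oracle | Constants used | Guarantee |
|---|---|---|---|
| Yan et al. [2025] | exact | $L,\lambda$ | optimal, smooth |
| Zhao et al. [2025] | exact | $\lambda$ | optimal, smooth; near-optimal, Lipschitz |
| Jiang et al. [2026] | exact, with values | none | optimal, every Hölder exponent |
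| Aybat et al. [2019] | stochastic | $L,\lambda$ | optimal, smooth |
| Carmon and Hinder [2022] | stochastic, bounded | gradient bound | Lipschitz rate up to $\log\log$ |
| **Theorem 3** | stochastic | $\lambda$ | (2) |
| **Theorem 5** | stochastic | a range for $\lambda$ | (2) up to $\log\log$ |

**Organization.** Section 2 gives the assumptions and recalls the conversion. Section 3 contains the algorithms and their guarantees. Section 4 discusses optimality, and Section 5 concludes. Proofs are in the appendices.

## 2 Preliminary

### 2.1 Notations and Assumptions

Throughout, $f:\mathbb R^d\to\mathbb R$ is convex, $\nabla f$ is a fixed measurable selection of subgradients, and $\Pi_{\mathcal X}$ is the Euclidean projection. The domain may be unbounded.

**Assumption 1 (Growth).** There are $x^\star\in\mathcal X$ and $\lambda>0$ such that $f(x)-f(x^\star)\ge\frac\lambda2\|x-x^\star\|^2$ for all $x\in\mathcal X$.

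**Assumption 2 (Smoothness).** There are $L,H\ge0$ and $\nu\in[0,1)$ such that $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|+H\|x-y\|^\nu$ for all distinct $x,y\in\mathcal X$.

**Assumption 3 (Noise).** A query at $x\in\mathcal X$ returns $\nabla f(x)+\xi$. There are $p>1$ and $\sigma\ge0$ such that, conditionally on the past, $\mathbb E\,\xi=0$ and $\mathbb E\|\xi\|^p\le\sigma^p$.

Assumption 1 is weaker than $\lambda$-strong convexity. Assumption 2 covers smooth objectives ($H=0$), Hölder smooth objectives ($L=0$), objectives with $\|\nabla f\|\le G$ (take $L=\nu=0$ and $H=2G$), and sums of a smooth objective with either of the latter two.

**Notations.** Let $\kappa=\max\{1,L/\lambda\}$ and $n_\star=100\sqrt\kappa$. Define
$$R(x)=\|x-x^\star\|,\qquad r(x)=\sqrt{2\,(f(x)-f(x^\star))/\lambda}.$$
Assumption 1 says that $R\le r$ on $\mathcal X$. The initial point is $y_0\in\mathcal X$, with $R_0=R(y_0)$ and $\Delta_0=f(y_0)-f(x^\star)$. The errors due to non-smoothness and to noise are measured by
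$$\rho(n)=\Big(\frac H\lambda\Big)^{\frac1{1-\nu}}n^{-q},\qquad \zeta(n)=\frac{\sqrt p\,\sigma}{\lambda\, n^{\theta}},\qquad\text{where } q=\frac{1+3\nu}{2(1-\nu)},\quad\theta=\min\Big\{\frac12,\,1-\frac1p\Big\}.$$
For a real random variable $Y$ and $s>0$, let $\|Y\|_{L^s}=(\mathbb E|Y|^s)^{1/s}$. The symbol $\lesssim$ hides a factor that depends only on $\nu$. When $H=0$ we may take $\nu=0$, so this factor is absolute.

### 2.2 Optimistic Online-to-Batch Conversion

Our building block is Algorithm 2 of Yan et al. [2025], run on stochastic gradients. The iteration also appears in Wang and Abernethy [2018], and in stochastic form in Lan [2012].

> **Algorithm 1: $\mathrm{Run}(x,n,\gamma)$**
>
> Set $\alpha_t=t$, $A_t=t(t+1)/2$, $\eta=\gamma/A_n$ and $x_0=\bar x_0=x$. For $t=1,\dots,n$:
> 1. Query $g_t$ at $\tilde x_t=(A_{t-1}\bar x_{t-1}+\alpha_tx_{t-1})/A_t$.
> 2. Set $x_t=\Pi_{\mathcal X}[x_{t-1}-\eta\alpha_tg_t]$ and $\bar x_t=(A_{t-1}\bar x_{t-1}+\alpha_tx_t)/A_t$.
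>
> Return $x^+=\bar x_n$.

The optimistic conversion [Yan et al., 2025, Theorem 1] is the inequality
$$A_t[f(\bar x_t)-f(u)]\le\sum_{s\le t}\alpha_s\langle\nabla f(\tilde x_s),x_s-u\rangle+\sum_{s\le t}\alpha_s\langle\nabla f(\bar x_s)-\nabla f(\tilde x_s),x_s-x_{s-1}\rangle.\tag{3}$$
The first sum is a look-ahead regret, and the second is the *optimistic term*. We need (3) for every $u\in\mathcal X$, so Appendix A includes its short proof.

## 3 Universal Acceleration for Strongly Convex Objectives

Section 3.1 shows that one run is a contraction. Section 3.2 turns any contraction into a universal method. Section 3.3 builds a contraction that does not know $\lambda$.

### 3.1 The Conversion as a Contraction

**Definition 1.** Let $\omega,\chi\ge1$. A procedure $\mathcal C(x,n)$ that returns a point $x^+\in\mathcal X$ is an *$(\omega,\chi)$-contraction* if each call, with $x\in\mathcal X$ and integer $n\ge1$, has the following properties.

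1. It makes at most $\omega n$ queries.
2. It has an associated random variable $Z\ge0$ with $\|Z\|_{L^p}\lesssim\chi\zeta(n)$, conditionally on the history before the call.
3. If $n\ge n_\star$, then for a constant $C_0$ depending only on $\nu$,
$$r(x^+)\le\tfrac18R(x)+C_0\rho(n)+Z.\tag{4}$$

The output of a call with $n<n_\star$ may be arbitrarily bad, and the algorithm does not know $n_\star$. The next theorem is proved in Appendix B.1.

**Theorem 1.** *Under Assumptions 1–3, $\mathcal C(x,n)=\mathrm{Run}(x,n,256/\lambda)$ is a $(1,1)$-contraction.*

**Comparison to classical restarts.** Restart analyses usually choose each run's length and step size from $L$, $\sigma$ and a distance bound [Ghadimi and Lan, 2013]. Here the step size is of order $1/(\lambda n^2)$, which falls below $1/L$ once $n$ is large enough. Moreover, (4) holds on every sample path. This allows decisions based on observed displacements without any union bound.

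### 3.2 Universality to Smoothness and Noise

Algorithm 2 works in phases of doubling length. Each phase improves the incumbent, builds a challenger from $y_0$, and keeps whichever moves less under a full-length call.

> **Algorithm 2: Restarts guided by observed progress**
>
> Input: $y_0\in\mathcal X$ and a contraction $\mathcal C$. For $j=1,2,\dots$, with $N=2^j$:
> 1. Set $a=\mathcal C(y_{j-1},N)$ and $m_a=\|a-y_{j-1}\|$.
> 2. Set $K=\min\big\{N,\ \lceil\log_2(2+\|y_{j-1}-y_0\|/m_a)\rceil\big\}$, or $K=1$ if $m_a=0$.
> 3. Set $c=y_0$. For $k=K,K-1,\dots,1$, replace $c$ by $\mathcal C(c,n_k)$, where $n_k=\lceil N/\min\{K,k^2\}\rceil$.
> 4. Set $b=\mathcal C(c,N)$ and $m_b=\|b-c\|$.
> 5. Set $y_j=a$ if $m_a\le m_b$, and $y_j=b$ otherwise.
> 6. Query at $y_0+\frac iN(y_j-y_0)$ for $i=1,\dots,N$, and let $\bar g$ be the mean response. Report $\hat y_j=y_j$ if $\langle\bar g,y_j-y_0\rangle\le0$, and $\hat y_j=y_0$ otherwise.

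Since $\sum_kn_k\le K+N+\frac{\pi^2}6N\le4N$, phase $j$ makes at most $7\omega2^j$ queries. Hence phase $J=\lfloor\log_2(T/(14\omega))\rfloor$ ends within $T$ queries. We set $X_T=\hat y_J$, and $X_T=y_0$ if $J<1$. Thus $T$ counts every query, and the algorithm does not need to know it. The following reduction is proved in Appendix B.2.

**Theorem 2.** *Let Assumptions 1–3 hold, let $\mathcal C$ be an $(\omega,\chi)$-contraction, and put $T'=T/\omega$. There is an absolute constant $c_0>0$ such that, for every $T\ge1$,*
$$\|r(X_T)\|_{L^p}\lesssim r(y_0)\exp\big(-c_0T'/\sqrt\kappa\big)+\rho(T')+\chi\,\zeta(T').$$
*If $T'\ge112\,n_\star$, then $r(y_0)$ may be replaced by $R_0$.*

Theorems 1 and 2 give our main result. The details are in Appendix B.4.

**Theorem 3 (Main result).** *Under Assumptions 1–3, run Algorithm 2 with $\mathcal C(x,n)=\mathrm{Run}(x,n,256/\lambda)$. For every $T\ge1$,*
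$$\|f(X_T)-f(x^\star)\|_{L^{p/2}}\lesssim\Delta_0\exp\Big(-\frac{2c_0T}{\sqrt\kappa}\Big)+\Big(\frac{H^2}{\lambda^{1+\nu}\,T^{1+3\nu}}\Big)^{\frac1{1-\nu}}+\frac{p\,\sigma^2}{\lambda T^{2\theta}}.\tag{5}$$
*If $T\ge112\,n_\star$, then $\Delta_0$ may be replaced by $\lambda R_0^2$. In particular:*

1. *For $p=2$, the expected gap satisfies (2).*
2. *If $\|\xi\|\le\sigma$ almost surely, then for each $\delta\in(0,1)$, with probability at least $1-\delta$, the gap satisfies (2) with $\sigma^2\log(e/\delta)$ in place of $\sigma^2$.*

None of $L,H,\nu,p,\sigma,\delta$ is an input. So (5) holds simultaneously for all values of these parameters that satisfy the assumptions.

**Comparison to Yan et al. [2025].** Their Theorem 3 concerns the case $H=\sigma=0$ and $\mathcal X=\mathbb R^d$, with $L$ known. Theorem 3 recovers its rate without $L$, up to the constant in the exponent. Our constant is much smaller, and we have not optimized it. Their universal method for convex objectives uses the domain diameter and the horizon, and neither is needed here.

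**Remark 1 (Technical comparison).** Short stages followed by longer ones are a familiar way to remove first the initial error and then the noise [Ghadimi and Lan, 2013; Aybat et al., 2019]. Doubling phases appear in Hazan and Kale [2014], and doubly exponential accuracy targets in Wu and Grimmer [2026]. The new ingredient is Step 2, which finds a safe number of stages from distances alone. Together with Step 5, it replaces a grid search over restart periods and the function values used to compare its outputs. Step 6 only protects the output while $N$ is below a multiple of $\sqrt\kappa$.

### 3.3 Universality to Strong Convexity

Now suppose we know only that $\lambda\in[\lambda_{\min},\lambda_{\max}]$, with $\lambda_{\min}>0$. A *tested run* is Algorithm 1 with one extra query $g_t'$ at $\bar x_t$ in each iteration. Write $w_t=x_t-x_{t-1}$ and $m=\|x^+-x\|$. The run *passes* if
$$V:=\sum_{t=1}^n\Big(2\eta\alpha_t\langle g_t'-g_t,w_t\rangle-\|w_t\|^2\Big)\le m^2\qquad\text{and}\qquad\max_{t\le n}\|x_t-x\|\le12\,m.\tag{6}$$
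Here $V$ is the observed optimistic term minus the stability term of online gradient descent. The test contains no problem constant. Define
$$\ell=\big\lceil\log_2\big(1+\lceil\log_2(\lambda_{\max}/\lambda_{\min})\rceil\big)\big\rceil,\qquad\Lambda=\ell+1,\qquad\gamma_i=2^i\cdot256/\lambda_{\max}.$$

> **Algorithm 3: $\mathrm{Bisect}(x,n)$**
> 1. Perform $\mathrm{Run}(x,n,\gamma_0)$. Set $\mathrm{lo}=0$ and $\mathrm{hi}=2^\ell$.
> 2. While $\mathrm{hi}-\mathrm{lo}>1$: let $i=(\mathrm{lo}+\mathrm{hi})/2$ and perform a tested $\mathrm{Run}(x,n,\gamma_i)$. Set $\mathrm{lo}=i$ if it passes, and $\mathrm{hi}=i$ otherwise.
> 3. Return the output of the run performed with $\gamma_{\mathrm{lo}}$.

The analysis has two parts. A run with a large step size that passes the test contracts the distance. A run with a small step size can fail only if the target accuracy is already within reach. The next two theorems are proved in Appendices B.3 and B.4.

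**Theorem 4.** *Let Assumptions 1–3 hold with $\lambda=2^{-i_\star}\lambda_{\max}$ for an unknown integer $0\le i_\star<2^\ell$. Then $\mathrm{Bisect}$ is a $(2\Lambda,\Lambda^{1/p})$-contraction.*

**Theorem 5.** *Let Assumptions 1–3 hold with an unknown $\lambda\in[\lambda_{\min},\lambda_{\max}]$, and run Algorithm 2 with $\mathcal C=\mathrm{Bisect}$. For every $T\ge1$,*
$$\|f(X_T)-f(x^\star)\|_{L^{p/2}}\lesssim\Delta_0\exp\Big(-\frac{c_0T}{2\Lambda\sqrt\kappa}\Big)+\Big(\frac{H^2}{\lambda^{1+\nu}(T/\Lambda)^{1+3\nu}}\Big)^{\frac1{1-\nu}}+\frac{p\,\Lambda^{2/p}\sigma^2}{\lambda\,(T/\Lambda)^{2\theta}}.$$
*If $\|\xi\|\le\sigma$ almost surely, the same bound holds for the gap with probability at least $1-\delta$, with last term $\Lambda\sigma^2\log(e\Lambda/\delta)/(\lambda T)$.*

For example, knowing $\lambda$ up to a factor polynomial in $T$ gives $\Lambda=O(\log\log T)$.

**Remark 2 (Connection to Carmon and Hinder [2022]).** Bisecting the logarithm of the step size against a certificate based on distance travelled is their idea. Their certificate is for unaccelerated SGD, and its stochastic version uses an almost sure gradient bound. Test (6) is compatible with acceleration and needs no bound on gradients or noise. It does rely on Assumption 1, and Algorithm 3 needs both ends of the range.

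## 4 Discussions of Optimality

### 4.1 The Rates

The first two terms of (5) match the optimal deterministic rates for known parameters, up to constants, including the one in the exponent [Nemirovski and Yudin, 1983; Nemirovskii and Nesterov, 1985].

For $p\in(1,2]$, the noise term matches the lower bound of Zhang et al. [2020]. When $p<2$, we control a moment of order $p/2$ rather than the expectation, as Fatkhullin et al. [2025] do for SGD. The standard two-point example shows that the rate is also tight in this weaker sense. Appendix C proves both propositions of this section.

**Proposition 1.** *Let $p\in(1,2]$ and $\lambda,\sigma>0$. For every algorithm making $T$ queries, there is an instance satisfying Assumptions 1–3 with $L=\lambda$ and $H=0$ on which the gap is at least $\sigma^2/(8\lambda T^{2\theta})$ with probability at least $1/4$.*

### 4.2 Prior Information on Strong Convexity

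With an exact oracle, Jiang et al. [2026] need no prior information on $\lambda$ and have no factor $\Lambda$. They also treat other growth exponents and non-unique minimizers. We do not improve on their result in that model. With noise, however, some information on $\lambda$ is necessary.

**Proposition 2.** *There are no constants $C,c>0$ and no algorithm independent of $\lambda$ such that*
$$\mathbb E f(X_T)-f(x^\star)\le C\big(\Delta_0e^{-cT}+1/(\lambda T)\big)$$
*for all $T$, all $\lambda>0$, and all one-dimensional quadratics with curvature $\lambda$ and standard Gaussian gradient noise.*

## 5 Conclusion

Restarting the optimistic conversion according to observed progress gives the optimal strongly convex rates without knowledge of the smoothness, the noise or the horizon. A test built from the optimistic term also reduces the dependence on $\lambda$ to a loose range.

Two questions remain. Proposition 2 shows that the cost of an unknown $\lambda$ cannot be bounded uniformly, but we do not know whether the double-logarithmic cost in Theorem 5 is the right one. Also, our constants are large and we have not tested the method numerically. A restart-free method with the same guarantee would be of practical interest.

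## Appendix A. Inequalities for a Single Run

**Proof of (3).** We have $A_t(\bar x_t-\tilde x_t)=\alpha_tw_t$ and $A_t\tilde x_t=A_{t-1}\bar x_{t-1}+\alpha_tx_{t-1}$. Convexity therefore gives
$$A_tf(\bar x_t)\le A_tf(\tilde x_t)+\alpha_t\langle\nabla f(\bar x_t),w_t\rangle,$$
$$A_tf(\tilde x_t)\le A_{t-1}f(\bar x_{t-1})+\alpha_tf(u)+\alpha_t\langle\nabla f(\tilde x_t),x_{t-1}-u\rangle.$$
Add the two inequalities, substitute $x_{t-1}=x_t-w_t$, and sum over time. ∎

**The noise of a run.** Fix a call $\mathrm{Run}(x,n,\gamma)$ and condition on the history before it. Its proximal point
$$z=\arg\min_{y\in\mathcal X}\Big\{f(y)+\frac{\|y-x\|^2}{2\gamma}\Big\}$$
is then deterministic. Let $\xi_t$ and $\xi_t'$ be the noise in $g_t$ and $g_t'$, with $\xi'_t=0$ for an untested run. Put
$$D_t(u)=\max_{0\le s\le t}\|x_s-u\|,\qquad D(u)=D_n(u),\qquad\bar w_t=\max_{1\le s\le t}\|w_s\|.$$
With the convention $0/0=0$, define
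$$S=\Big(\sum_{t\le n}\big(\|\xi_t\|^2+\|\xi_t'\|^2\big)\Big)^{1/2}+\sum_{u\in\{x^\star,z\}}\max_{t\le n}\Big|\sum_{s\le t}\frac{\langle\xi_s,u-x_{s-1}\rangle}{D_{s-1}(u)}\Big|+\max_{t\le n}\Big|\sum_{s\le t}\frac{\langle\xi_s',w_s\rangle}{\bar w_s}\Big|.$$
Normalizing by a running maximum and then summing by parts is a device of Ivgi et al. [2023].

**Lemma 1.** *For every $n$ and $\gamma$, $\|S/(\lambda n)\|_{L^p}\lesssim\zeta(n)$.*

*Proof.* We show that each term of $S$ has $L^p$ norm $O(\sqrt p\,\sigma n^{1-\theta})$.

For the first term and $p\le2$, use $(\sum_ia_i^2)^{p/2}\le\sum_i|a_i|^p$. For $p\ge2$, use Minkowski's inequality in $L^{p/2}$.

In each remaining term, a summand $Y_s$ is the inner product of a noise vector with a vector of norm at most one that is known before that query. So the $Y_s$ are martingale differences with $\|Y_s\|_{L^p}\le\sigma$. For $p\in(1,2]$, the Burkholder–Davis–Gundy inequality gives, with an absolute constant $C$,
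$$\mathbb E\max_t\Big|\sum_{s\le t}Y_s\Big|^p\le C\,\mathbb E\Big(\sum_sY_s^2\Big)^{p/2}\le Cn\sigma^p.$$
For $p>2$, combine Doob's maximal inequality with the martingale bound $\|\sum_sY_s\|_{L^p}^2\le(p-1)\sum_s\|Y_s\|_{L^p}^2$ [Rio, 2009, Theorem 2.1]. ∎

**A pathwise inequality.** If $0\le v_1\le\dots\le v_t$, summation by parts gives $|\sum_{s\le t}v_sY_s|\le2v_t\max_{k\le t}|\sum_{s\le k}Y_s|$. Apply this with $v_s=\alpha_sD_{s-1}(u)$ and with $v_s=\alpha_s\bar w_s$. Since $\eta\le2\gamma/n^2$, for $u\in\{x^\star,z\}$ and $t\le n$ we obtain
$$2\eta\Big|\sum_{s\le t}\alpha_s\langle\xi_s,u-x_{s-1}\rangle\Big|\le\frac{8\gamma S}nD(u),\qquad2\eta\Big|\sum_{s\le t}\alpha_s\langle\xi'_s,w_s\rangle\Big|\le\frac{8\gamma S}n\bar w_n.\tag{7}$$
The projection step satisfies
$$2\eta\alpha_t\langle g_t,x_t-u\rangle\le\|x_{t-1}-u\|^2-\|x_t-u\|^2-\|w_t\|^2.$$
Let $O_t=2\eta\alpha_t\langle\nabla f(\bar x_t)-\nabla f(\tilde x_t),w_t\rangle$. Multiply (3) by $2\eta$, substitute $\nabla f(\tilde x_s)=g_s-\xi_s$, and use the projection inequality and (7). For $u\in\{x^\star,z\}$ and $0\le t\le n$, this gives
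$$2\eta A_t[f(\bar x_t)-f(u)]+\|x_t-u\|^2\le\|x-u\|^2+\sum_{s\le t}\big(O_s-2\eta\alpha_s\langle\xi_s,w_s\rangle-\|w_s\|^2\big)+\frac{8\gamma S}nD(u).\tag{8}$$

Call the run *stable* if $n\ge n_\star$ and $\gamma\lambda\le256$. For a stable run, define
$$\varepsilon=(32\gamma\lambda)^{\frac1{1-\nu}}\rho(n)+\frac{8\gamma S}n,\qquad\text{so that}\qquad\varepsilon\lesssim\gamma\lambda\Big(\rho(n)+\frac S{\lambda n}\Big).\tag{9}$$

**Lemma 2.** *In a stable run, for $u\in\{x^\star,z\}$ and $0\le t\le n$,*
$$2\eta A_t[f(\bar x_t)-f(u)]+\|x_t-u\|^2\le\|x-u\|^2+\varepsilon^2+\varepsilon D(u).\tag{10}$$
*If the run is tested, then also $V\le\varepsilon^2$.*

*Proof.* Let $\tau=(32\gamma Hn^{-1-\nu})^{1/(1-\nu)}$. Then $\varepsilon=\sqrt n\,\tau+8\gamma S/n$. Stability gives $n^2\ge32\gamma L$. Since $\|\bar x_t-\tilde x_t\|\le2\|w_t\|/t$, Assumption 2 yields
$$O_t\le\frac{4\gamma}{n^2}\big(2L\|w_t\|^2+2Hn^{1-\nu}\|w_t\|^{1+\nu}\big)\le\frac{\|w_t\|^2}4+\frac{\tau^{1-\nu}\|w_t\|^{1+\nu}}4\le\frac{\|w_t\|^2}2+\frac{\tau^2}4.$$
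For any vector $\xi$, Young's inequality gives $2\eta\alpha_t\langle\xi,w_t\rangle\le\frac12\|w_t\|^2+8\gamma^2\|\xi\|^2/n^2$. Taking $\xi=-\xi_t$ bounds the sum in (8) by $n\tau^2/4+8\gamma^2S^2/n^2\le\varepsilon^2$. This proves (10).

For a tested run,
$$V=\sum_{t\le n}\big(O_t+2\eta\alpha_t\langle\xi_t'-\xi_t,w_t\rangle-\|w_t\|^2\big).\tag{11}$$
Taking $\xi=\xi_t'-\xi_t$ gives $V\le n\tau^2/4+16\gamma^2S^2/n^2\le\varepsilon^2$. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Theorem 1

Let $n\ge n_\star$ and $\gamma=256/\lambda$, so the run is stable. Apply (10) with $u=x^\star$, and write $D=D(x^\star)$. Dropping the nonnegative gap and maximizing over $t$ gives $D^2\le R(x)^2+\varepsilon^2+\varepsilon D$. Hence $D\le R(x)+2\varepsilon$.

At $t=n$ we have $\eta A_n=\gamma$, so (10) gives
$$256\,r(x^+)^2=2\gamma[f(x^+)-f(x^\star)]\le R(x)^2+\varepsilon R(x)+3\varepsilon^2\le(R(x)+2\varepsilon)^2.$$
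By (9), inequality (4) follows with $Z$ a constant multiple of $S/(\lambda n)$. Lemma 1 bounds this variable for every $n$. ∎

### B.2 Proof of Theorem 2

We first analyze $y_j$ and then the reported point $\hat y_j$.

**Lemma 3.** *If $N=2^j\ge4n_\star$, then $\|r(y_j)\|_{L^p}\lesssim R_02^{-N/(8n_\star)}+\rho(N)+\chi\zeta(N)$.*

*Proof.* Let $j_0$ be the index with $4n_\star\le2^{j_0}<8n_\star$. For $j\ge j_0$, put $h_j=2^{j-j_0}$ and $\mu_j=R_02^{-h_j}$. Then
$$N/(8n_\star)<h_j\le N/(4n_\star).$$
For $v\in[0,\infty]$, define $\varphi(v)=R_0\min\{v/R_0,1/2\}^2$, with $\varphi\equiv0$ if $R_0=0$. This function is nondecreasing and 1-Lipschitz.

**Errors in one phase.** Fix $j\ge j_0$. Let $Z_a$, $Z_b$ and $Z_k$ be the variables of the calls in Steps 1, 4 and 3, with $Z_k=0$ for $k>K$. Since $n_k\ge N/k^2$, we have $\rho(n_k)\le k^{2q}\rho(N)$ and $\zeta(n_k)\le k\zeta(N)$. Define
$$W_j=Z_a+Z_b+\sum_{k\ge1}8^{1-k}Z_k,\qquad C_1=C_0\sum_{k\ge1}8^{1-k}k^{2q},\qquad E=C_1\rho(N)+W_j.$$
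The number $K$ is fixed before Step 3 begins. Conditioning on the history before each call gives $\|Z_k\|_{L^p}\lesssim k\chi\zeta(N)$, and hence $\|W_j\|_{L^p}\lesssim\chi\zeta(N)$.

By (4),
$$r(a)\le\tfrac18R(y_{j-1})+E,\qquad r(b)\le\tfrac18R(c)+E.\tag{12}$$
If $K\le N/n_\star$, then every $n_k\ge N/K\ge n_\star$. In that case, iterating (4) gives
$$R(c)\le8^{-K}R_0+E.\tag{13}$$

**Selection.** Let $(x,x^+)$ be either $(y_{j-1},a)$ or $(c,b)$, and let $m=\|x^+-x\|$. By (12), $R\le r$ and the triangle inequality,
$$\tfrac78R(x)-E\le m\le\tfrac98R(x)+E.\tag{14}$$
The left inequality and (12) give $r(x^+)\le(m+8E)/7$. Step 5 picks the smaller displacement, so the right inequality gives
$$r(y_j)\le\tfrac16\min\{R(y_{j-1}),R(c)\}+2E.\tag{15}$$

**The choice of $K$.** Write $v=R(y_{j-1})$. We claim that
$$\min\{v,R(c)\}\le\max\{\mu_j,\varphi(v)\}+8E.\tag{16}$$
This is immediate if $v\le\max\{\mu_j,8E\}$, so suppose otherwise. Then $R_0/v\le2^{h_j}$, and (14) gives $\frac34v\le m_a\le\frac54v$.

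Let $\Gamma=2+\|y_{j-1}-y_0\|/m_a$. Since $R_0-v\le\|y_{j-1}-y_0\|\le R_0+v$,
$$\max\Big\{2,\frac{4R_0}{5v}\Big\}\le\Gamma\le\frac{10}3+\frac43\,2^{h_j}\le3\cdot2^{h_j}.$$
The upper bound gives $\lceil\log_2\Gamma\rceil\le h_j+2\le4h_j\le N/n_\star$. Thus $K=\lceil\log_2\Gamma\rceil$, and (13) applies. For $R_0>0$, the lower bound gives
$$8^{-K}\le\Gamma^{-3}\le\min\Big\{\frac18,\ \frac12\Big(\frac{5v}{4R_0}\Big)^2\Big\}\le\frac{\varphi(v)}{R_0}.$$
So $R(c)\le\varphi(v)+E$. The same holds for $R_0=0$ directly from (13). This proves (16).

**The recursion.** Combining (15) and (16), for every $j\ge j_0$,
$$r(y_j)\le\tfrac16\max\{\mu_j,\varphi(r(y_{j-1}))\}+4C_1\rho(2^j)+4W_j.$$
Set $\beta_{j_0-1}=\infty$ and $U_{j_0-1}=0$, and define
$$\beta_j=\max\{\mu_j,\ 8C_1\rho(2^j),\ \varphi(\beta_{j-1})\},\qquad U_j=\tfrac16U_{j-1}+4W_j.$$
We show by induction that $r(y_j)\le\beta_j+U_j$. At $j_0-1$ this is trivial, so no bound on the earlier phases is needed. For the inductive step, $\varphi(r(y_{j-1}))\le\varphi(\beta_{j-1})+U_{j-1}$. Therefore
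$$r(y_j)\le\tfrac16(\beta_j+U_{j-1})+\tfrac12\beta_j+4W_j\le\beta_j+U_j.$$

Since $\zeta(2^{j-k})\le2^{k/2}\zeta(2^j)$, Minkowski's inequality gives $\|U_j\|_{L^p}\lesssim\chi\zeta(2^j)$.

It remains to bound $\beta_j$. The case $R_0=0$ is immediate. Otherwise, for $k\ge1$ the $k$-th iterate of $\varphi$ is
$$\varphi^{(k)}(v)=R_0\min\{v/R_0,1/2\}^{2^k}\le2^{1-2^k}v.$$
Unrolling its definition, $\beta_j$ is the maximum of $\mu_j$, $8C_1\rho(2^j)$, the term $\varphi^{(j-j_0+1)}(\infty)\le\mu_j$, and, for $1\le k\le j-j_0$, the terms
$$\varphi^{(k)}(\mu_{j-k})=\mu_j,\qquad\varphi^{(k)}\big(8C_1\rho(2^{j-k})\big)\le8C_12^{qk+1-2^k}\rho(2^j).$$
The supremum of $2^{qk+1-2^k}$ over $k$ is finite and depends only on $\nu$. Hence $\beta_j\lesssim\mu_j+\rho(2^j)$, which proves the lemma. ∎

**Lemma 4.** *In every phase there is a variable $Z\ge0$ with $\|Z\|_{L^p}\lesssim\zeta(N)$ such that $r(\hat y_j)\le r(y_0)+2Z$. If $N\ge n_\star$, then also $r(\hat y_j)\lesssim r(y_j)+\rho(N)+Z$.*

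*Proof.* Condition on the history before Step 6. If $y_j=y_0$, take $Z=0$. Otherwise let
$$w=(y_j-y_0)/N,\qquad u_i=y_0+iw,\qquad G=\sum_{i=1}^N\langle\nabla f(u_i),w\rangle.$$
With $\xi_i$ the noise in Step 6, put $Z=|\sum_i\langle\xi_i,w/\|w\|\rangle|/(\lambda N)$. The martingale bounds in Lemma 1 give $\|Z\|_{L^p}\lesssim\zeta(N)$. Write $r_0=r(y_0)$ and $r_1=r(y_j)$. Since $\|y_j-y_0\|\le r_0+r_1$,
$$|\langle\bar g,y_j-y_0\rangle-G|\le\lambda Z(r_0+r_1).$$

Suppose the inner product in Step 6 is nonpositive. By convexity,
$$\tfrac\lambda2(r_1^2-r_0^2)=f(y_j)-f(y_0)\le G\le\lambda Z(r_0+r_1).$$
So $r_1\le r_0+2Z$, and both claims hold.

Now suppose it is positive, so that $\hat y_j=y_0$. Only the second claim needs proof, and we may assume $r_1\le r_0/4$. Then $r_0>0$, $\|w\|\le2r_0/N$ and $G>-2\lambda Zr_0$.

Let $F=f-f(x^\star)$ and $\psi=L\|w\|^2+H\|w\|^{1+\nu}$. By Assumption 2, consecutive values of $\langle\nabla f(u_i),w\rangle$ differ by at most $\psi$. By convexity, $\langle\nabla f(u_i),w\rangle\le F(u_{i+1})-F(u_i)$ for $i<N$. It follows that $\langle\nabla f(u_N),w\rangle\le F(u_N)+\psi$, and so
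$$G\le2F(u_N)-F(u_1)+\psi.$$
Similarly,
$$F(u_0)-F(u_1)\le-\langle\nabla f(u_0),w\rangle\le-\langle\nabla f(u_2),w\rangle+2\psi\le F(u_1)-F(u_2)+2\psi.$$
Hence $F(u_1)\ge F(u_0)/2-\psi$. Using $r_1\le r_0/4$ and $8L/N^2\le\lambda/16$, we obtain
$$-2\lambda Zr_0<G\le\lambda r_1^2-\tfrac\lambda4r_0^2+2\psi\le-\tfrac\lambda8r_0^2+8H(r_0/N)^{1+\nu}.$$
Thus either $r_0\le32Z$ or $r_0^{1-\nu}\le128H/(\lambda N^{1+\nu})$. In the latter case $r_0\lesssim\rho(N)$, because $(1+\nu)/(1-\nu)\ge q$. ∎

*Proof of Theorem 2.* Take $c_0=(\ln2)/22400$, and note that $N=2^J>T'/28$.

If $T'\ge112n_\star$, then $N\ge4n_\star$ and $2^{-N/(8n_\star)}\le\exp(-c_0T'/\sqrt\kappa)$. Lemmas 3 and 4 give the bound with $R_0$, and $R_0\le r(y_0)$.

If $T'<112n_\star$, then $\exp(-c_0T'/\sqrt\kappa)\ge2^{-1/2}$. The first claim of Lemma 4 then suffices when $J\ge1$, and $X_T=y_0$ when $J<1$. ∎

### B.3 Proof of Theorem 4

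**Lemma 5 (Large step sizes).** *If a tested run with $\gamma\lambda\ge256$ passes, then $r(x^+)\le\frac18R(x)+1500\,S/(\lambda n)$.*

*Proof.* Let $B=R(x)+r(x^+)$, so that $m\le B$. By (6), $V\le B^2$, $D(x^\star)\le13B$ and $\bar w_n\le24B$. By (11) and (7), the sum in (8) at $t=n$ is at most $V+8\gamma S\bar w_n/n$. Thus (8) with $u=x^\star$ gives
$$\gamma\lambda\,r(x^+)^2\le2B^2+296\,\gamma SB/n.$$
Dividing by $\gamma\lambda\ge256$,
$$r(x^+)^2\le\frac{B^2}{128}+\frac{296\,SB}{\lambda n}\le\Big(\frac B9+\frac{1332\,S}{\lambda n}\Big)^2.$$
Take square roots, substitute the definition of $B$, and rearrange. ∎

**Lemma 6 (Small step sizes).** *Consider a stable run and let $P=\|z-x\|$. Then*
$$r(x^+)\le20\max\{P,10\varepsilon\}/(\gamma\lambda).$$
*If the run is tested and $P>10\varepsilon$, then it passes.*

*Proof.* Let $\bar P=\max\{P,10\varepsilon\}$ and $D=D(z)$. Optimality of $z$ gives
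$$\gamma[f(y)-f(z)]\ge\langle x-z,y-z\rangle\qquad\text{for all }y\in\mathcal X.\tag{17}$$
Since $\|\bar x_t-z\|\le D$ and $\eta A_t\le\gamma$, it follows that $2\eta A_t[f(\bar x_t)-f(z)]\ge-2PD$. Then (10) gives
$$D^2\le P^2+\varepsilon^2+(2P+\varepsilon)D\le1.01\bar P^2+2.1\bar PD,$$
so $D\le3\bar P$. At $t=n$, (10) now gives
$$2\gamma[f(x^+)-f(z)]\le1.31\,\bar P^2.\tag{18}$$

Taking $y=x^\star$ in (17) gives $\frac{\gamma\lambda}2r(z)^2\le P\,R(z)\le P\,r(z)$. Hence $r(z)\le2P/(\gamma\lambda)$. With (18) and $\gamma\lambda\le256$,
$$r(x^+)^2\le\frac{4\bar P^2}{(\gamma\lambda)^2}+\frac{1.31\bar P^2}{\gamma\lambda}\le\frac{400\bar P^2}{(\gamma\lambda)^2}.$$

Finally, let $P>10\varepsilon$, so that $\bar P=P$. Taking $y=x^+$ in (17) and using (18) gives $2P^2-2Pm\le1.31P^2$. Thus $m\ge P/3$. It follows that $\max_t\|x_t-x\|\le D+P\le4P\le12m$. By Lemma 2, $V\le\varepsilon^2\le m^2$. So the run passes. ∎

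*Proof of Theorem 4.* Algorithm 3 performs $\Lambda$ runs and so makes at most $2\Lambda n$ queries. Let $\bar S$ be the largest of their variables $S$. Apply Lemma 1 conditionally before each run, and bound $\bar S^p$ by the sum of the $p$-th powers. This gives $\|\bar S/(\lambda n)\|_{L^p}\lesssim\Lambda^{1/p}\zeta(n)$.

Let $n\ge n_\star$. We verify (4) with $Z$ a multiple of $\bar S/(\lambda n)$. Note that $\gamma_{i_\star}=256/\lambda$, and consider the final value of $\mathrm{lo}$.

- If $\mathrm{lo}>i_\star$, the returned run was tested and passed, so Lemma 5 applies.
- If $\mathrm{lo}=i_\star$, the pathwise bound in Appendix B.1 applies.
- If $\mathrm{lo}<i_\star$, then $\mathrm{hi}=\mathrm{lo}+1\le i_\star<2^\ell$. So the run with $\gamma'=2\gamma$ was tested and failed, where $\gamma=\gamma_{\mathrm{lo}}$.

In the last case both runs are stable. Mark the quantities of the failed run by primes. Lemma 6 gives $P'\le10\varepsilon'$. By the definition of the two proximal points,
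$$f(z)+\frac{P^2}{2\gamma}\le f(z')+\frac{P'^2}{2\gamma},\qquad f(z')+\frac{P'^2}{4\gamma}\le f(z)+\frac{P^2}{4\gamma}.$$
Adding these gives $P\le P'$. Lemma 6 for the returned run, together with (9), now yields
$$r(x^+)\le\frac{200\max\{\varepsilon,\varepsilon'\}}{\gamma\lambda}\lesssim\rho(n)+\frac{\bar S}{\lambda n}.$$
This proves (4) in the last case too. ∎

### B.4 Proofs of Theorems 3 and 5

We have $\|f(X_T)-f(x^\star)\|_{L^{p/2}}=\frac\lambda2\|r(X_T)\|_{L^p}^2$ and $\frac\lambda2r(y_0)^2=\Delta_0$. Also,
$$\lambda\rho(T)^2=\Big(\frac{H^2}{\lambda^{1+\nu}T^{1+3\nu}}\Big)^{\frac1{1-\nu}},\qquad\lambda\zeta(T)^2=\frac{p\sigma^2}{\lambda T^{2\theta}}.$$
So Theorems 1 and 2 give (5), including the version with $\lambda R_0^2$.

For Theorem 5, let $i_\star=\lceil\log_2(\lambda_{\max}/\lambda)\rceil<2^\ell$ and $\lambda'=2^{-i_\star}\lambda_{\max}\in(\lambda/2,\lambda]$. Assumption 1 holds with $\lambda'$, and the corresponding condition number is at most $2\kappa$. Apply Theorems 4 and 2 with $\lambda'$.

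If $\|\xi\|\le\sigma$ almost surely, Assumption 3 holds for every $p$. Markov's inequality gives $r(X_T)\le e\|r(X_T)\|_{L^p}$ with probability at least $1-e^{-p}$. Take $p=2+\ln(1/\delta)$ for Theorem 3. Take $p=2+\ln(\Lambda/\delta)$ for Theorem 5, so that $\Lambda^{2/p}\le e^2$. ∎

## Appendix C. Proofs for Section 4

*Proof of Proposition 1.* Let $\pi=1/(2T)$, $B=\sigma T^{1/p}$ and $v=B\pi/\lambda$. On $\mathbb R$, consider $f_\pm(x)=\frac\lambda2(x\mp v)^2$ with oracle $\lambda x\mp BI$. Here $I$ is a fresh Bernoulli variable of mean $\pi$. The oracle is unbiased, and its noise has $p$-th moment at most $2\pi B^p=\sigma^p$.

With probability at least $1/2$, all $T$ Bernoulli variables vanish. The two instances then give identical responses, and the common output is at distance at least $v$ from one of the two minimizers. So for one of the instances, with probability at least $1/4$, the gap is at least $\lambda v^2/2=\sigma^2/(8\lambda T^{2\theta})$. ∎

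*Proof of Proposition 2.* Take $f_\lambda(x)=\frac\lambda2x^2-x$ on $\mathbb R$ and $y_0=0$. Then $\Delta_0=1/(2\lambda)$, and the gap at $x$ is $(\lambda x-1)^2/(2\lambda)$.

Fix $T$. Given the algorithm's internal randomness, the joint density of the $T$ responses converges pointwise, as $\lambda\to0$, to the density for $f_0(x)=-x$. By Scheffé's lemma, the law of $X_T$ converges in total variation to its law under $f_0$. Hence $\mathbb P_\lambda(X_T\le1/(2\lambda))\to1$, and
$$\liminf_{\lambda\to0}\ \lambda\,\mathbb E[f_\lambda(X_T)-\min f_\lambda]\ge1/8.$$
The proposed guarantee would bound this quantity by $C(e^{-cT}/2+1/T)$, which is below $1/8$ for large $T$. ∎
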